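\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Dkl}{D_\mathrm{KL}}
\newcommand{\pr}{\pi_\mathrm{pr}}
\newcommand{\pos}{\pi_\mathrm{pos}}
\newcommand{\tpos}{\widetilde\pi_\mathrm{pos}}
\newcommand{\dat}{\pi_\mathrm{data}}
\newcommand{\tdat}{\widetilde\pi_\mathrm{data}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\trace}{trace}
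\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Span}{span}

\title{A Short Proof of the Error Bounds for\\
Data-Free Likelihood-Informed Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informed subspace of a Bayesian inverse problem can be chosen before any
measurement is made. Cui and Zahm showed that the resulting posterior error,
averaged over the data, is controlled by the trailing eigenvalues of the
prior-averaged Fisher information. They treat reduced likelihoods and reduced
forward models by separate arguments, both resting on earlier error estimates.
This paper derives the two bounds, with the same constants, from one identity.
The proof takes about a page and imports no error estimate. It also covers
reduced forward models with Poisson data. We then show that the bound for
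general likelihoods is equivalent to the logarithmic Sobolev inequality assumed
of the prior, and that a Poincar\'e inequality cannot replace this assumption.
\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a prior density $\pr$ for a parameter
$x\in\R^d$ is combined with the likelihood $\cL^y(x)$ of the data $y$ to give
the posterior density
\begin{equation}\label{eq:bayes}
 \pos^y(x)=\frac{\cL^y(x)\pr(x)}{\dat(y)},
 \qquad \dat(y)=\int_{\R^d}\cL^y(x)\pr(x)\dd x .
\end{equation}
Sampling from this density is costly when $d$ is large, so one often replaces
the likelihood by a function of $r\ll d$ linear features of $x$. Active
subspaces \cite{CDW} and likelihood-informed subspaces \cite{CMMSS} select such
features from gradients. Their error can be certified by logarithmic Sobolev
inequalities \cite{ZCLSM} or by Poincar\'e inequalities \cite{CT,ZCPM}.

Cui and Zahm \cite{CZ} select the features without the data, using the dominant
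eigenvectors of
\begin{equation}\label{eq:H}
 H=\int_{\R^d}\mathcal I(x)\pr(x)\dd x,\qquad
 \mathcal I(x)=\int(\nabla\log\cL^y(x))(\nabla\log\cL^y(x))^\top\cL^y(x)\dd y .
\end{equation}
Their main theorem bounds the expected Kullback--Leibler (KL) divergence between
the posterior and its approximation $\tpos^y$:
\begin{equation}\label{eq:main}
 \E\big[\Dkl(\pos^Y\|\tpos^Y)\big]\le\frac\kappa2\sum_{i>r}\lambda_i .
\end{equation}
Here $Y\sim\dat$, the $\lambda_i$ are the eigenvalues of $H$ in a metric
attached to the prior, and $\kappa$ is a constant of the prior. The theorem has
two parts. The first reduces an arbitrary likelihood, and $\kappa$ is a
logarithmic Sobolev constant. The second reduces the forward model of a Gaussian
likelihood, and $\kappa$ is a Poincar\'e constant.

In \cite{CZ}, the first part starts from the fixed-data estimate of
\cite{ZCLSM}, which involves a matrix $H(y)$ integrated against the posterior.
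This estimate is averaged, and $\E[H(Y)]$ is then identified with $H$. The
second part expands the divergence into three terms, averages each of them, and
appeals to the vector-valued approximation theory of \cite{ZCPM}. The optimal
projector is also taken from \cite{ZCPM}. Subsequent papers have extended the
first part to $\alpha$-divergences \cite{LMZ}, sharpened it for Gaussian priors
using a stronger functional inequality \cite{LCLMZ}, and identified its
left-hand side as a conditional mutual information \cite{BMZ}. The closest short
argument that we know is that of Aras, Lee, Pananjady and Courtade
\cite[Theorem 1]{ALPC}, which contains the case $r=0$ of the first part. It too
applies the logarithmic Sobolev inequality to each normalized posterior and then
averages.

In this paper, we eliminate the posteriors at the first step. A form of the
chain rule for relative entropy \cite[Section 2.5]{CoverThomas} bounds the error
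by a divergence between \emph{likelihoods}. In both parts of the theorem, that
divergence is a sum or an integral of the very quantities that the assumption on
the prior controls, so each part ends in one line. The fixed-data estimate, the
matrix $H(y)$, the three-term expansion and the vector-valued theory are no
longer needed. The simplification lies in this common structure, and we claim no
new analytic tool: up to normalization, the assumptions are applied to the same
test functions as in \cite{ALPC,ZCPM,ZCLSM}. For the first part taken alone, the
saving over a conditional version of the argument of \cite{ALPC} is therefore
small.

Section \ref{sec:setting} states the theorem and Section \ref{sec:proof}
contains the whole proof. Section \ref{sec:necessity} is not needed for the
proof and settles the exact scope of the statement. The introduction of
\cite{CZ} summarizes both parts by one inequality, its equation (5), whose
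prefactor is the Poincar\'e constant. We obtain that inequality for Gaussian
likelihoods. For arbitrary likelihoods the body of \cite{CZ} does not claim it,
and we show that it is false.

\section{Problem setting}\label{sec:setting}

We assume that $(x,y)\mapsto\cL^y(x)$ is measurable, continuously differentiable
in $x\in\R^d$, and a probability density in $y$ with respect to a
$\sigma$-finite measure $\mathrm{d}y$. Discrete data are thus allowed. We set
$\nabla\log f=0$ at the zeros of a nonnegative function $f$. Let $(X,Y)$ have
density $\cL^y(x)\pr(x)$. Inside an expectation, functions of $x$ are evaluated
at $X$.

Fix a symmetric positive definite matrix $\Gamma\in\R^{d\times d}$ and a
projector $P_r$ of rank $r$, possibly oblique. For a function $f$ and a vector
$g\in\R^d$ we write
\[
 \overline f(x)=\E[f(X)\mid P_rX=P_rx],\qquad
 |g|_\perp^2=g^\top(I_d-P_r)\Gamma^{-1}(I_d-P_r)^\top g .
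\]
The following are Assumptions 3.1 and 4.2 of \cite{CZ}, except that we require
them only for the projector in use.

\begin{assumption}[Subspace logarithmic Sobolev inequality]\label{as:LSI}
Every $h\in C^1(\R^d)$ with $\E[h^2]<\infty$ satisfies
$\E\big[h^2\log\big(h^2/\overline{h^2}\big)\big]
\le2\kappa\,\E\big[|\nabla h|_\perp^2\big]$.
\end{assumption}

\begin{assumption}[Subspace Poincar\'e inequality]\label{as:PI}
Every $h\in C^1(\R^d)$ for which $\overline h$ is defined satisfies
$\E\big[(h-\overline h)^2\big]\le\kappa\,\E\big[|\nabla h|_\perp^2\big]$.
\end{assumption}

An approximate likelihood $\tL^y(x)$, again a probability density in $y$,
defines $\tpos^y$ and $\tdat$ through \eqref{eq:bayes}. The two quantities to be
compared are
\begin{equation}\label{eq:ER}
 \Err=\E\big[\Dkl(\pos^Y\|\tpos^Y)\big]
 \qquad\text{and}\qquad
 \Res(P_r)=\E\big[|\nabla\log\cL^Y(X)|_\perp^2\big].
\end{equation}
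Whenever we mention $H$, we assume that it is finite. In that case
\begin{equation}\label{eq:trace}
 \Res(P_r)=\trace\big(\Gamma^{-1}(I_d-P_r)^\top H(I_d-P_r)\big).
\end{equation}
Let $Hv_i=\lambda_i\Gamma v_i$, with $v_i^\top\Gamma v_j=\delta_{ij}$ and
$\lambda_1\ge\dots\ge\lambda_d\ge0$. The \emph{data-free projector} is given by
\begin{equation}\label{eq:proj}
 \Img(P_r)=\Span\{v_1,\dots,v_r\},\qquad
 \Ker(P_r)=\Span\{v_{r+1},\dots,v_d\}.
\end{equation}

\begin{theorem}[{Cui and Zahm \cite[Sections 3.3 and 4]{CZ}}]\label{thm:main}
The bound $\Err\le\frac\kappa2\Res(P_r)$ holds in each of the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{as:LSI} holds and $\tL^y=\overline{\cL^y}$.
\item[(b)] Assumption \ref{as:PI} holds, and $\cL^y(x)$ and $\tL^y(x)$ are the
densities of $\mathcal N(G(x),\Sigma_\mathrm{obs})$ and
$\mathcal N(\overline G(x),\Sigma_\mathrm{obs})$. Here $\Sigma_\mathrm{obs}$ is
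positive definite and $G\in C^1(\R^d;\R^m)$ is a forward model for which
$\overline G$ is defined.
\end{itemize}
Moreover, the projector \eqref{eq:proj} minimizes $\Res$ among all projectors of
rank $r$, and the minimum is $\sum_{i>r}\lambda_i$. For this projector the bound
is \eqref{eq:main}.
\end{theorem}

\section{Error bounds via comparison of likelihoods}\label{sec:proof}

\subsection{From posteriors to likelihoods}

We use the integrand of the I-divergence \cite{Csiszar},
\[
 B(a,b)=a\log(a/b)-a+b,\qquad a,b\ge0,
\]
with $B(0,b)=b$, and $B(a,0)=\infty$ for $a>0$. It is nonnegative and lower
semicontinuous, and $\int B(p,q)=\Dkl(p\|q)$ for probability densities $p$ and
$q$. Substituting $\cL^y\pr=\dat(y)\pos^y$ and $\tL^y\pr=\tdat(y)\tpos^y$ and
splitting the logarithm gives, for almost every $y$,
\begin{equation}\label{eq:identity}
 \E\big[B(\cL^y,\tL^y)\big]
 =\dat(y)\,\Dkl(\pos^y\|\tpos^y)+B\big(\dat(y),\tdat(y)\big).
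\end{equation}
The first term on the right is read as zero when $\dat(y)=0$. Otherwise both
posteriors are defined, since $\tdat=\dat$ in case (a) and $\tdat>0$ in case
(b). Dropping the last term and integrating over $y$, we obtain
\begin{equation}\label{eq:key}
 \Err\le\int\E\big[B(\cL^y,\tL^y)\big]\dd y ,
\end{equation}
with equality in case (a). As $B\ge0$, the two integrations can be done in
either order. We integrate first over $x$ for (a), and first over $y$ for (b).

\subsection{Parameter-reduced likelihood}

With $h^2=f$, Assumption \ref{as:LSI} reads
\begin{equation}\label{eq:LSIf}
 \E\big[B(f,\overline f)\big]\le\frac\kappa2\,
 \E\big[f\,|\nabla\log f|_\perp^2\big]
\end{equation}
for positive, prior-integrable $f\in C^1(\R^d)$. The inequality extends to
$f\ge0$: apply it to $f+\varepsilon$, note that $\nabla f=0$ where $f=0$, and
let $\varepsilon\to0$ using Fatou's lemma. Since $\E[\cL^y]=\dat(y)$ is finite
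for almost every $y$, part (a) follows:
\[
 \Err\overset{\eqref{eq:key}}{=}
 \int\E\big[B(\cL^y,\overline{\cL^y})\big]\dd y
 \overset{\eqref{eq:LSIf}}{\le}
 \frac\kappa2\int\E\big[\cL^y\,|\nabla\log\cL^y|_\perp^2\big]\dd y
 \overset{\eqref{eq:ER}}{=}\frac\kappa2\,\Res(P_r).
\]

\subsection{Parameter-reduced forward model}

Multiplying $y$ and $G$ by $\Sigma_\mathrm{obs}^{-1/2}$ changes neither $\Err$
nor $\Res$, so we take $\Sigma_\mathrm{obs}=I_m$. The KL divergence between
$\mathcal N(G,I_m)$ and $\mathcal N(\overline G,I_m)$ is
$\frac12\|G-\overline G\|^2$. Also
$\nabla\log\cL^Y(X)=\sum_j\xi_j\nabla G_j(X)$, where
$\xi=Y-G(X)\sim\mathcal N(0,I_m)$ is independent of $X$. Assumption \ref{as:PI}
now gives part (b):
\[
 \Err\overset{\eqref{eq:key}}{\le}
 \frac12\sum_{j=1}^m\E\big[(G_j-\overline{G_j})^2\big]
 \le\frac\kappa2\sum_{j=1}^m\E\big[|\nabla G_j|_\perp^2\big]
 \overset{\eqref{eq:ER}}{=}\frac\kappa2\,\Res(P_r).
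\]

\subsection{Data-free projector}

The remaining claim is a form of Ky Fan's principle \cite{Fan}, and the
Courant--Fischer dimension count proves it for oblique projectors as well. Every
$\Gamma$-orthonormal basis $(u_i)$ satisfies $\Gamma^{-1}=\sum_iu_iu_i^\top$, so
\eqref{eq:trace} becomes
\[
 \Res(P_r)=\sum_{i=1}^d(u_i-P_ru_i)^\top H(u_i-P_ru_i).
\]
For the projector \eqref{eq:proj}, the choice $u_i=v_i$ gives
$\sum_{i>r}\lambda_i$. For an arbitrary $P_r$, the space
$\Ker(P_r)\cap\Span\{v_1,\dots,v_i\}$ has dimension at least $i-r$. For
$i=r+1,\dots,d$ in turn, pick in it a $\Gamma$-unit vector $u_i$ that is
$\Gamma$-orthogonal to the $i-r-1$ vectors already picked, and then complete the
basis. For $i>r$, the $i$-th term of the sum is $u_i^\top Hu_i\ge\lambda_i$, and
the other terms are nonnegative. This completes the proof of Theorem
\ref{thm:main}.\qed

\begin{remark}[Optimal likelihood]\label{rmk:optimal}
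The approximation in case (a), which we denote by $\pos^{*,y}$, is the best
among those whose likelihood depends only on $P_rx$ \cite[Section 2.1]{ZCLSM}.
Indeed, for any such $\tpos^y$, the ratio $\pos^{*,y}/\tpos^y$ is a function of
$P_rx$, and $P_rx$ has the same law under $\pos^y$ and $\pos^{*,y}$. Hence
\[
 \Dkl(\pos^y\|\tpos^y)=\Dkl(\pos^y\|\pos^{*,y})+\Dkl(\pos^{*,y}\|\tpos^y).
\]
For the Gaussian likelihoods of case (b), Assumption \ref{as:PI} therefore gives
\eqref{eq:main} for both approximations.
\end{remark}

\begin{example}[Poisson likelihood]
Given $x$, let the data be independent Poisson counts with means $G_j(x)>0$,
where each $G_j\in C^1(\R^d)$ is prior-integrable. Define $\tL^y$ using the
means $\overline{G_j}$. The KL divergence between Poisson laws with means $a$
and $b$ is $B(a,b)$, and $\nabla\log\cL^y=\sum_j(y_j-G_j)\nabla\log G_j$. Under
Assumption \ref{as:LSI}, the same argument gives
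\[
 \Err\overset{\eqref{eq:key}}{\le}\sum_j\E\big[B(G_j,\overline{G_j})\big]
 \overset{\eqref{eq:LSIf}}{\le}
 \frac\kappa2\sum_j\E\big[G_j|\nabla\log G_j|_\perp^2\big]
 =\frac\kappa2\,\Res(P_r).
\]
This approximation is tested numerically in \cite[Section 9]{CZ}, but the
forward-model bound is proved there only for Gaussian noise.
\end{example}

\section{Necessity of the logarithmic Sobolev inequality}\label{sec:necessity}

The proof of Theorem \ref{thm:main}(a) consists of equalities and one use of
Assumption \ref{as:LSI}. No weaker property of the prior would be enough.

\begin{proposition}\label{prop:converse}
Fix $\pr$, $\Gamma$, $P_r$ and $\kappa$. Suppose that
$\Err\le\frac\kappa2\Res(P_r)$ holds, with $\tL^y=\overline{\cL^y}$, for every
continuously differentiable likelihood with data in $\{0,1\}$. Then Assumption
\ref{as:LSI} holds with the same $\kappa$.
\end{proposition}

\begin{proof}
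See Appendix \ref{app:converse}.
\end{proof}

The proof uses a binary observation with one rare outcome. This device is
familiar from strong data-processing inequalities \cite{PW}, and Li and Zadik
\cite{LZ} use binary labels to characterize logarithmic Sobolev inequalities for
log-concave measures. A related equivalence is noted in \cite{ALPC}, where the
prior is varied and the data are uninformative.

The next result shows that the Poincar\'e constant cannot be used for general
likelihoods, even at the price of a numerical factor and even for the data-free
projector.

\begin{proposition}\label{prop:counter}
Let $\pr(x)=e^{-x_2}$ on $[0,1]\times[0,\infty)$ and let $\Gamma=I_2$. Then
Assumption \ref{as:PI} holds with $\kappa=8$ for every projector. However, for
every $C>0$ there is a continuously differentiable likelihood with
$\lambda_1>\lambda_2>0$ such that $\Err>C\lambda_2$ for every approximate
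likelihood that depends only on $P_1x$, where $P_1$ is the data-free projector
of rank one.
\end{proposition}

\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

This obstruction differs from the one found in \cite{PWW} for exponential
distributions, where the conditional Poincar\'e constants are themselves
unbounded.

\begin{remark}[Besov priors]\label{rmk:besov}
Section 9.2 of \cite{CZ} asks whether the bounds apply to Besov priors. The
likelihoods of Appendix \ref{app:counter} also make $\Err/\lambda_2$ unbounded
for the prior $\frac14e^{-|x_1|-|x_2|}$, which is a discretized Besov prior with
$p=1$. For this prior, no constant makes \eqref{eq:main} valid for all
likelihoods. This does not decide the question for the particular tomography
problem studied there.
\end{remark}

\section{Conclusion}

Both data-free bounds of Cui and Zahm follow from the identity
\eqref{eq:identity} by summing the assumption on the prior, over the possible
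data in one case and over the components of the forward model in the other. The
same summation handles Poisson forward models. For general likelihoods, the best
constant for a given prior and projector is exactly half the subspace
logarithmic Sobolev constant.

\appendix

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

Let $h\in C^1(\R^d)$ with $\E[h^2]<\infty$. We may assume that
$\E[|\nabla h|_\perp^2]<\infty$. Suppose first that $h$ is bounded. For
$\varepsilon>0$ with $\varepsilon\sup h^2\le\frac12$, set
$\cL^1=\varepsilon h^2$ and $\cL^0=1-\varepsilon h^2$. Recall that
\eqref{eq:key} is an equality for $\tL^y=\overline{\cL^y}$. Keeping only its
term $y=1$, and using the homogeneity of $B$, we get
\[
 \varepsilon\,\E\big[B(h^2,\overline{h^2})\big]\le\Err
 \le\frac\kappa2\,\Res(P_r)
 \le2\kappa\varepsilon\,
 \E\bigg[\frac{|\nabla h|_\perp^2}{1-\varepsilon h^2}\bigg].
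\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the inequality of
Assumption \ref{as:LSI}. If $h$ is unbounded, apply this to $h_n=n\tanh(h/n)$.
We have $|\nabla h_n|_\perp\le|\nabla h|_\perp$ and $h_n^2\uparrow h^2$, hence
also $\overline{h_n^2}\uparrow\overline{h^2}$. Fatou's lemma gives the
inequality for $h$.\qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\paragraph{The Poincar\'e inequality.}
We use the integration by parts that is standard for the exponential
distribution \cite{BL}. Consider a density proportional to $w(t)=e^{-bt}$ on
$[0,\ell)$, where $b\ge0$ and $c=\min\{1/b,\ell\}<\infty$. Let $g\in C^1(\R)$
and $u=g-g(0)$. For $0\le t\le T<\ell$ we have $\int_t^Tw\le c\,w(t)$, so
\[
 \int_0^Tu^2w=2\int_0^Tu(t)u'(t)\Big(\int_t^Tw\Big)\dd t
 \le2c\Big(\int_0^Tu^2w\Big)^{1/2}\Big(\int_0^T(g')^2w\Big)^{1/2}.
\]
Cancelling and letting $T\to\ell$ shows that, under this density,
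\begin{equation}\label{eq:1D}
 \Var(g)\le\E[u^2]\le4c^2\,\E[(g')^2].
\end{equation}

Let $P_1$ be any projector of rank one, with kernel spanned by
$v=(\cos\theta,\sin\theta)^\top$, where $\sin\theta\ge0$. The conditional priors
on lines parallel to $v$ have the above form, with $b=\sin\theta$ and
$\ell\le1/|\cos\theta|$. Thus $c\le\sqrt2$. Since $(I_2-P_1)v=v$, we also have
$|v^\top\nabla h|\le|\nabla h|_\perp$. Averaging \eqref{eq:1D} over the lines
gives Assumption \ref{as:PI} with $\kappa=8$.

The case of rank two is trivial. For rank zero, put $g(x_2)=\int_0^1h(x)\dd x_1$.
Then \eqref{eq:1D} with $c=1$ and Jensen's inequality give
\[
 \Var(h)=\E[\Var(h\mid X_2)]+\Var(g)
 \le4\,\E[(\partial_1h)^2]+4\,\E[(\partial_2h)^2].
\]

\paragraph{The likelihood.}
Choose $\varphi\in C^1(\R)$ with $0\le\varphi'\le2$, equal to $0$ on
$(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Fix $a\ge3$. Given $x$, let
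$Y_1\sim\mathcal N(x_1,1)$, and let $Y_2$ be an independent Bernoulli variable
with mean $q(x_2)=\sin^2\varphi(x_2-a)$. Where $0<q<1$, the Fisher information
of $Y_2$ is
\[
 \frac{(q')^2}{q(1-q)}=4\varphi'(x_2-a)^2\le16 .
\]
It vanishes elsewhere, and in particular for $x_2\le a$. Hence
$H=\mathrm{diag}(1,\lambda_2)$ with $0<\lambda_2\le16e^{-a}<1$, and the
data-free projector is $P_1x=(x_1,0)^\top$.

Suppose that $y_2=1$. The posterior is then concentrated on $\{x_2>a\}$. Any
approximate posterior whose likelihood depends only on $x_1$ gives this set its
prior mass $e^{-a}$, because the prior is a product. By Jensen's inequality,
$\Dkl(\pos^y\|\tpos^y)\ge a$. Since
$\mathbb P(Y_2=1)\ge\mathbb P(X_2\ge a+1)=e^{-a-1}$, we conclude that
\[
 \Err\ge a\,e^{-a-1}\ge\frac{a}{16e}\,\lambda_2 .
\]
Taking $a>16eC$ proves the proposition. For the prior of Remark \ref{rmk:besov},
the tail probabilities and the bound on $\lambda_2$ are all halved, and
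$\Err\ge a\lambda_2/(16e)$ still holds.\qed

\end{document}
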